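\documentclass{amsart}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}

\title{The Final Density of Sparse Cooperators on Grids with Random Asynchronous Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Prisoner's Dilemma process of Duffy and Janssen on the $n\times n$ toroidal grid, with cheating advantage $1<T<4/3$, when the vertices initially cooperate independently with probability $p$. Their asymptotic estimates for sparse cooperators require $p\ll n^{-2/5}$. We prove that the final density is asymptotically almost surely $(20+o(1))p^3$ throughout the range $n^{-2/3}\ll p\ll1$. Its expectation has an asymptotic expansion in powers of $p$, to every order, uniformly in $n\ge 1/p$. For the same values of $T$, we also show that the process terminates from every configuration of the torus, and terminates almost surely from every finite set of cooperators in the infinite grid.
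\end{abstract}

\maketitle

\section{Introduction}

When the players of a game imitate successful neighbours, the geometry of the network can sustain a strategy that would otherwise disappear. The standard example is the Prisoner's Dilemma on the grid, where Nowak and May \cite{NM} observed that cooperators survive in clusters. Huberman and Glance \cite{HG} showed by simulation that the outcome can depend on whether the players update together or one at a time. Szab\'o and F\'ath \cite{SF} survey the subject. Even convergence is delicate. Epperlein and \v{S}v\'igler \cite{ES} construct graphs on which imitation has arbitrarily long periods, and Chen and Yu \cite{CY} analyse convergence on toroidal grids for another imitation process.

Duffy and Janssen \cite{DJ} introduced a process in which, in each round, the dissatisfied vertices update in a random order. Start it on the $n\times n$ toroidal grid with independent cooperators of density $p$, take the cheating advantage $T$ in $(1,4/3)$, and let $r_f$ be the final density. Their main theorem states that, asymptotically almost surely (a.a.s.), $r_f=0$ for $p\ll n^{-2/3}$ and $r_f=(20+o(1))p^3$ for $n^{-2/3}\ll p\ll n^{-1/2}$. It gives a matching upper bound for $n^{-1/2}\ll p\ll n^{-2/5}$, and it also treats $p$ within $o(1/n)$ of $1$. In these ranges every cluster of the rare strategy starts with at most four vertices, and growing clusters do not meet. They leave open both larger clusters and termination in general. We know of no later extension of their theorem.

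In this paper we remove the polynomial restrictions. For $1<T<4/3$ we prove that a.a.s.\ $r_f=(20+o(1))p^3$ whenever $n^{-2/3}\ll p\ll1$. We also prove that $\E(r_f)=20p^3+O(p^4)$ uniformly in $n\ge1/p$, with a corresponding expansion to every order (Theorem \ref{thm:main}). This covers fixed small $p$ on arbitrarily large grids, where every finite pattern occurs. In bootstrap percolation, by contrast, one rare droplet takes over a sufficiently large grid \cite{AL}.

Section \ref{sec:prelim} proves termination and a conservation law for the boundary irregularities that drive growth. Section \ref{sec:plane} shows that every finite set of cooperators stops growing. The picture behind that section, of diagonal layers launched from corners of width two, comes from the study of $4$-clusters in \cite{DJ}, though we do not use their classification. Section \ref{sec:torus} shows that the stable remains of $3$-clusters obstruct all remaining growth. The idea that sparse obstacles can stop droplets goes back to Gravner and McDonald \cite{GM}. We count obstacles by local modification, in the spirit of Aizenman and Grimmett \cite{AG}.

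\section{Preliminaries}\label{sec:prelim}

Throughout, $1<T<4/3$, and the graph is either a toroidal grid with $n\ge3$ or $\mathbb Z^2$ with finitely many cooperators. Let $k(v)$ be the number of cooperating neighbours of $v$. A cooperator scores $k(v)$ and a defector scores $Tk(v)$. A vertex is \emph{weak} if the best score in its closed neighbourhood $N[v]$ belongs to the other strategy. Thus:
\begin{itemize}
\item a defector $v$ is weak if and only if it has a cooperating neighbour $u$ with $k(u)>k(y)$ for all defectors $y\in N[v]$;
\item a cooperator $v$ is weak if and only if it has a defecting neighbour $y$ with $k(y)\ge k(u)$ for all cooperators $u\in N[v]$.
\end{itemize}
In round $t\ge0$, the vertices that are weak at time $t$ are updated in a uniformly random order. Each one \emph{flips}, that is, changes strategy, if it is still weak when it is updated. We generate the orders from independent uniform labels indexed by vertices and rounds, which couples all initial configurations. We write $B(y,s)$ for a ball in the graph distance, and $B(s)$ when $y$ is the origin. Weakness is determined within distance $2$, and cooperation spreads by at most one step per round.

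A flip is a \emph{birth} or a \emph{death} of a cooperator. A cooperator is a \emph{leaf} if $k=1$ and a \emph{centre} if $k=4$. A defector is a \emph{tip} if $k=3$ and \emph{isolated} if $k=4$. No flip creates an isolated defector, and those present initially acquire a defecting neighbour in round $0$ \cite[Proposition 1]{DJ}. Except when discussing round $0$, we assume there are none. The vertices in the closed neighbourhood of a centre then never flip, and we call them \emph{frozen}. Other cooperators are \emph{loose}. A loose cooperator next to a tip is weak, while a tip and its defecting neighbour are not.

A \emph{parent} of a birth at $v$ is a cooperating neighbour $u$ with the largest value of $k$. Counting just before the birth, there are two possibilities.
\begin{itemize}
\item \emph{Type 2:} $k(u)=2$, and all defectors in $N[v]$ have $k\le1$.
\item \emph{Type 3:} $k(u)=3$, and all defectors in $N[v]$ have $k\le2$. This birth freezes $N[u]$.
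\end{itemize}

\begin{theorem}\label{thm:flips}
For every initial configuration and all update orders, each vertex flips at most $1100$ times. In particular, the process on a toroidal grid always terminates.
\end{theorem}

\begin{proof}
We count from time $1$. Each vertex has at most one birth of type 3. A loose cooperator can pass from $k\le1$ to $k\ge2$ only through a type 3 birth at a neighbour, since it is not the parent. So each vertex dies with $k\ge2$ at most $5$ times. A vertex becomes a tip only by such a death or by a type 3 birth at a neighbour, so it is a tip during at most $10$ intervals.

A vertex $u$ ceases to be a cooperator with $k\ge3$ only when a vertex of $N[u]$ dies next to a tip. This ends one of the at most $130$ intervals belonging to $B(u,2)$. Hence $u$ is the parent of at most $131$ births of type 2, and each vertex is born at most $525$ times.
\end{proof}

From now on tori are assumed large. A \emph{block} is a $2\times2$ set of vertices. It is a \emph{square} if all four cooperate. If exactly two cooperate, it is a \emph{kink} when they are adjacent and a \emph{checkerboard} otherwise. A cooperator is \emph{thin} if it has $k\in\{2,3\}$ and lies in no square. A birth with two cooperating neighbours is a \emph{bridge} if they are opposite, and a \emph{corner birth} otherwise. A corner birth completes a square and freezes the parent and the two vertices of the square next to it.

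A flip is \emph{regular} if, just before it, no thin cooperator is within distance $2$, and it is one of the following:
\begin{itemize}
\item a \emph{sprout}, which is a birth of type 2;
\item a \emph{climb}, which is a corner birth at which only one cooperating neighbour has $k=3$;
\item a \emph{retraction}, which is the death of a leaf whose cooperating neighbour has $k=3$.
\end{itemize}
A regular flip removes one kink and creates one, and it destroys no square. A regular birth cannot occur between two opposite cooperators or in a checkerboard.

The following names will be used throughout:
\[
\begin{array}{cccc}
 & v=(0,1) & x=(1,1) & w=(2,1)\\
z=(-1,0) & a=(0,0) & b=(1,0) & c=(2,0).
\end{array}
\]
The parent of a sprout lies in a square. So a symmetry of the grid puts any sprout in \emph{standard position}: $v$ is born, its parent is $a$, and the square is $\{a,b,(0,-1),(1,-1)\}$. We call $b$ its \emph{stem}. As long as $v$ remains a leaf and the square is intact, $v$ can be weak only if $z$ defects and $v$ is next to a tip. Checking its three defecting neighbours, we find that then
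\begin{equation}\label{eq:retract}
x\text{ is a tip,}\qquad\text{or}\qquad(-1,2)\text{ and one of }(-2,1),(0,3)\text{ cooperate.}
\end{equation}
In the first case, the third cooperating neighbour of $x$ was born when $k(x)=2$, so it is frozen.

A \emph{cross} is a component of cooperators consisting of one centre and its four neighbours.

\begin{lemma}\label{lem:budget}
Start from a configuration with no isolated defector and with $m$ cooperators outside crosses. Then the total number of irregular flips, and the number of kinks at any moment, are $O(m)$.
\end{lemma}

\begin{proof}
A loose cooperator is \emph{old} if it has cooperated since the start, and \emph{young} otherwise. A young cooperator is \emph{marked} if a bridge has occurred next to it since its birth. It is a \emph{bud} if no birth has occurred next to it since then. A young cooperator that is neither marked nor a bud gained its first new neighbour by a corner birth, so it lies in a square whose other three vertices are frozen.

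A \emph{link} is a pair of adjacent cooperators. It is \emph{open} if it lies in exactly one square and contains no centre. Put
\[
\Phi=\#\{\text{open links}\}+\#\{\text{marked cooperators}\}+9\,\#\{\text{old cooperators}\}.
\]
Initially $\Phi\le11m$. We show that $\Phi$ never increases, and that it decreases at every bridge and at every death other than that of a bud.

\emph{Deaths.} The death of an old cooperator opens at most $8$ links. Every square containing a young cooperator has a centre at the opposite corner, so a young death opens no link. A young cooperator other than a bud is marked or lies in a square, and in the latter case it lies in an open link.

\emph{Births.} Type 2 births leave $\Phi$ unchanged. Consider a type 3 birth with parent $u$. Let $\delta=1$ if it is a corner birth and the previously cooperating neighbour of $u$ in the new square is a centre. Otherwise let $\delta=0$. The birth adds weight at most $2-\delta$, and at most $1$ if it is a bridge. It suffices to show that it removes weight at least $2-\delta$.

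Suppose $u$ already lies in a square. Then two links at $u$ lie in exactly one square. If the other end of such a link is a centre, the birth completes the second block on that link. So at least $2-\delta$ of these links were open, and they close.

Suppose $u$ lies in no square. Since $k(u)=3$, it is loose, and hence old or marked. We may assume it is marked. Take coordinates in which $u=(0,0)$ and the bridge that first marked it was at $(0,-1)$, with parent $(0,-2)$. Until that bridge, $u$ was a bud. Since then the vertices $(\pm1,-1)$ have had two frozen neighbours, so no type 2 birth has occurred at $(\pm1,0)$.

One of $(\pm1,0)$ now cooperates, say $s=(1,0)$, and then $(1,-1)$ defects. The vertex $s$ is loose, because a centre at $(2,0)$ would isolate $(1,-1)$ and a centre at $(1,1)$ would put $u$ in a square. So $s$ has cooperated since before the bridge, and it must be the parent of $u$. This cannot also hold for $(-1,0)$. Hence $(0,1)$ cooperates and $(1,1)$ defects. Thus $s$ lies in no square and is not a bud, so it is old or marked. Freezing $u$ and $s$ removes weight at least $2$.

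There are therefore at most $11m$ bridges and deaths of non-buds. A cooperator becomes thin only within distance $2$ of such a flip, so $O(m)$ vertices are ever thin. By Theorem \ref{thm:flips}, $O(m)$ flips occur within distance $3$ of any of these places. Elsewhere every death is a retraction, because the square of the bud's parent is intact. So every remaining irregular flip is a type 3 birth with one cooperating neighbour, or a corner birth with two parents. Each of these lowers the number of kinks by two. There are at most $4m$ kinks initially, and no flip creates more than four. Both bounds follow.
\end{proof}

\section{Evolution of Finite Sets of Cooperators in Infinite Grids}\label{sec:plane}

In this section the process starts on $\mathbb Z^2$ with at most $j$ cooperators, and all constants may depend on $j$. Lemma \ref{lem:budget}, applied at time $1$, shows that there are $O(1)$ irregular flips and always $O(1)$ kinks. Every weak defector lies in a kink, so there are $O(1)$ births per round.

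An \emph{epoch} is a maximal run of rounds $t\ge1$ with no irregular flip. Consider an epoch that starts with all cooperators in $B(\lambda)$, where $\lambda$ is a large integer. Call an event \emph{very likely} if it fails with probability $e^{-\Omega(\lambda)}$, given the history before the epoch. Our aim is to show that the cooperators very likely stay in $B(\lambda^{20})$. We cut the epoch off at the end of the first round in which they fail to do so. It is then finite, by Theorem \ref{thm:flips}.

Let $Z$ be the set of cooperators at the end of the epoch. A cooperator is \emph{doomed} if it dies before then. A doomed cooperator is never in a square, so it neither gains nor loses neighbours, and it is always a leaf. Its neighbour is always in a square: a climb bringing that neighbour into its first square would involve the leaf or occur near a thin vertex. Let $H$ be the current set of cooperators that are not doomed. It increases to $Z$ by climbs and by sprouts that are not doomed. We call these sprouts \emph{turns}.

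A round is \emph{risky} if updating some one or two weak vertices, from its initial configuration, would produce an irregular flip. Otherwise it is \emph{calm}. With probability bounded below, those vertices are updated in the required order before all others within distance $10$, and the epoch ends. So very likely the epoch has at most $\lambda$ risky rounds, and we work on this event.

A turn is \emph{exceptional} if it occurs in the first round of the epoch, in a risky round or the round after one, or within distance $10$ of a doomed cooperator present at the start. There are $O(\lambda)$ exceptional turns. All other turns are \emph{ordinary}.

\begin{lemma}\label{lem:calm}
\textup{(a)} No two adjacent vertices flip in a calm round of the epoch. \textup{(b)} No tip has two doomed neighbours that were born during the epoch.
\end{lemma}

\begin{proof}
(a) Doomed cooperators are not adjacent. A cooperator that dies in a calm round is initially a leaf next to a tip. If it had a weak defecting neighbour, we could update that neighbour and then kill the former leaf irregularly.

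Now take the first birth $y$ next to an earlier birth $y'$ of the same round. Initially $y$ had just one cooperating neighbour $u$. As the round is calm, $y$ was ready to sprout, so $k(u)=2$ and $k(y')=1$. The actual birth of $y$ has type 3. By minimality $k(y')$ is still $1$, so $u$ has gained a neighbour in this round. Updating that neighbour and then $y$ gives an irregular birth.

(b) The last cooperating neighbour of the tip to be born was a climb. Place it at $(0,0)$, with parent $(0,-1)$ and second neighbour $(-1,0)$. Then $(-1,1)$ defects and $(1,-1)$ is frozen. So the tip is $(0,1)$, and the doomed leaves are $(1,1)$ and $(0,2)$. The vertex $(1,2)$ defects, since a vertex in a square with two leaves is a centre. Hence $(1,1)$ has parent $(2,1)$. If its stem is $(2,0)$, then $(1,0)$ was a tip and prevented the climb. If its stem is $(2,2)$, then $(1,2)$ had $k\ge2$ and prevented the later of the two sprouts.
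\end{proof}

Draw each vertex of $H$ as a unit cell. The boundary of their union consists of closed curves of unit \emph{edges}, where at a checkerboard each curve bends around its own cell. Label the junction of consecutive edges $+$, $-$ or $0$ according as it is convex, concave or straight. The zeros are the kinks. Up to reversal, the two moves are
\[
\text{climb:}\quad(0,-,+)\to(-,+,0),\qquad\qquad\text{turn:}\quad(0,+)\to(-,+,+,0).
\]
So kinks move along the curves without passing one another. The same description applies to the actual configuration, where a retraction undoes a sprout. In particular, the identities of the kinks do not depend on the future.

An \emph{arc} is the stretch between two consecutive kinks. An edge is \emph{lasting} if it is a boundary edge of $Z$. An arc never loses a lasting edge. A \emph{flat} is a maximal straight run of edges. It is a \emph{peak} if both its ends are convex, a \emph{pit} if both are concave, and a \emph{step} otherwise. A turn on a peak moves that peak to the newborn cell, and a turn on a step creates one peak and one pit. Apart from this, peaks only lengthen and pits only shorten.

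We call kinks, peaks and pits \emph{features}. Every checkerboard of $Z$ is next to a kink or a peak, since its defectors are not isolated. Every tip of $Z$ borders a pit or lies in a checkerboard.

We next identify the random choices. Suppose that a round starts with $a$ and $b$ in a square, with $k(a)=k(b)=2$, and with both $v$ and $x$ ready to sprout. If both are still weak when the first of them is updated, we say that a \emph{toss} takes place at $\{a,b\}$ and chooses that vertex. The same definition is made in every position and orientation. The pairs $\{v,x\}$ of a round are disjoint, and exchanging the two labels of a pair does not alter the history before its toss. So each toss is fair given all earlier ones. We count only the first toss of the epoch in each position and orientation.

A turn in standard position is \emph{walled} if, at some earlier moment of the epoch, $(2,2)$ and one of $(3,1),(1,3)$ cooperated together.

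\begin{lemma}\label{lem:wall}
Consider an ordinary turn in standard position.
\begin{enumerate}
\item[(a)] If it is not walled, then the first toss at $\{a,b\}$ has taken place and chose $v$.
\item[(b)] If it is walled and $x,c,(0,2)\in Z$, then it is within bounded distance of a feature of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:calm}(a), $v$ was ready to sprout at the start of the round. Thus $k(v)=k(x)=1$ both then and at the turn, and hence in between. In the absence of a wall, $k((1,2))\le1$ and $k(w)<k(b)$ throughout this period, so $x$ is weak throughout. Calmness gives $k(b)=2$ at the start. Hence a toss takes place and chooses $v$.

Had an earlier toss chosen $x$, that sprout would have been retracted. By the mirror image of \eqref{eq:retract}, either there would be a wall, or $v$ would have a frozen neighbour other than $a$ and could not sprout.

(b) When $x$ joins $H$, its cooperating neighbours are $v$ and $b$, so $w$ and $(1,2)$ defect. If $(2,2)\in H$ at the time of the turn, then $Z$ therefore has a checkerboard containing $x$. If $(3,1)\in H$ at that time, then $w$ is a tip of $Z$. These two deductions use only $x,c\in Z$. Likewise, if $(1,3)\in H$, then $(1,2)$ is a tip of $Z$.

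Otherwise both vertices of the wall were doomed. The stem of $(2,2)$ was a diagonal neighbour in $H$, so it was $(3,3)$. The two wall vertices and $(3,3)$ have a common neighbour. It cannot cooperate, as it would carry two doomed leaves. It cannot defect, by Lemma \ref{lem:calm}(b).
\end{proof}

A turn in standard position is \emph{crowded} if $c\in H$ at the start of its round.

\begin{lemma}\label{lem:features}
The set $H$ always has $O(\lambda^2)$ features, and there are $O(\lambda^2)$ crowded turns.
\end{lemma}

\begin{proof}
Consider an ordinary crowded turn in round $t$. At time $t$ we have $k(v)=k(x)=1$ and $k(b)=3$. By calmness $x$ is not weak, so $w$ is a tip, with cooperating neighbours $c$, $(3,1)$ and $(2,2)$. If $x\notin Z$, then the edge above $b$ is lasting and forms a whole arc. This happens in at most one place for each arc, so we may assume $x\in Z$. Then $w$ does not remain a tip. By Lemma \ref{lem:calm}(b), exactly one of $(3,1),(2,2)$ is doomed. The other is in $H$, so the proof of Lemma \ref{lem:wall}(b) places the turn near a feature of $Z$.

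There are $O(\lambda^2)$ features initially. Both claims will therefore follow if only $O(1)$ ordinary turns occur on steps.

At such a turn $c,(3,0)\in H$. By Lemma \ref{lem:calm}(a), a vertex that lies between two opposite cooperators during a calm round was not born in that round. So the turn is crowded, and the previous paragraph applies. Also $(3,0)$ was not born in round $t$, since that birth would be in a checkerboard.

The doomed neighbour of $w$ did not die in round $t-1$, so the tip $w$ was created in that round, by a climb. Neither $b$ nor $c$ was born in round $t-1$, as both lie between opposite cooperators at time $t$. Two cases remain.

\emph{Case 1: the climb was at $(2,2)$.} Then $(3,1)$ is doomed, so the parent was $(2,3)$, and $(1,3)$ is frozen. The birth of $x$ makes $(1,2)$ a tip for the rest of the epoch. Hence $\{v,x,(0,2),(1,2)\}$ is one of the $O(1)$ kinks of $Z$.

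\emph{Case 2: the climb was at $(3,1)$.} Then $(2,2)$ is doomed. At time $t-1$ the vertices $b,c,(3,0)$ cooperate and $w$ defects. The vertex $c$ is not thin, since $(3,1)$ is weak and the round is calm. So $k(c)=3$.

At that time $x$ defects. Indeed, either $(2,2)$ is ready to sprout, so that $k(w)\le1$, or it already cooperates and Lemma \ref{lem:calm}(b) applies to $w$. Nor is $x$ a tip, since $v$ and $(1,2)$ would be two doomed neighbours. The other defecting neighbours of $w$ are weak, and so are not tips. Thus $w$ is weak at time $t-1$. Its birth would be a bridge, or a type 3 birth with one cooperating neighbour. This contradicts calmness.
\end{proof}

A kink is \emph{confined} once both of its arcs contain a lasting edge, and \emph{free} until then.

\begin{lemma}\label{lem:pairs}
There is a deterministic $\rho=O(\lambda^5)$ such that, very likely, free kinks make at most $\rho$ turns and every flat of $H$ with three or more edges lies in $B(\rho)$.
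\end{lemma}

\begin{proof}
Follow an arc for as long as it has no lasting edge. Let its \emph{curvature} be the sum of its labels, read as $1,-1,0$. This is $O(\lambda^2)$ in absolute value, by Lemma \ref{lem:features}. Climbs do not change it. A turn by an end kink changes it by $+1$ or $-1$, and we call the turn \emph{outward} or \emph{inward} accordingly. We classify the first tosses of the two end kinks in the same way.

Put an outward turn in standard position. Afterwards the arc contains the top edges of $v$ and $b$, and also the right edge of $b$ unless $c\in H$. These edges are not lasting, so $x,c,(0,2)\in Z$. By Lemmas \ref{lem:wall} and \ref{lem:features}, all but $O(\lambda^2)$ outward turns agree with the first toss at their position.

Every toss occurs on a peak with two edges, and its kink stays in place until the next turn on that peak. If another kink makes that turn, then the turn is crowded or exceptional. So in any time interval, all but $O(\lambda^2)$ inward tosses are followed by the corresponding inward turn. It follows that in every interval
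\[
\#\{\text{outward tosses}\}-\#\{\text{inward tosses}\}\ge-O(\lambda^2).
\]
Each successive group of $\lambda^4$ fair tosses violates this with probability bounded below. So very likely there are at most $\lambda^5$ tosses. There are then $O(\lambda^5)$ outward turns and, by the bound on the curvature, $O(\lambda^5)$ inward turns. Summing over the arcs proves the first claim.

Consider the edges that can be reached along the boundary from a free kink, stopping at the first lasting edge in each direction and including it. Confined kinks do not alter these edges. A climb by a free kink does not increase the greatest distance of their cells from the origin, and a turn increases it by at most one. So these edges stay within distance $O(\lambda^5)$ of the origin.

An interior edge of a flat is a whole arc. If it is not lasting, its end kinks are free. If it is lasting, it is the first lasting edge of that arc, so it was present initially or was created by a free kink. Flats have bounded length, and the second claim follows.
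\end{proof}

We now work on the event of Lemma \ref{lem:pairs}, taking $\rho\ge\lambda$ and enlarging $\rho$ by a constant when needed. All turns on steps occur in $B(\rho)$. So all pits lie there, and all peaks originate there.

For $y=(y_1,y_2)$ put $\alpha(y)=y_2-y_1$ and $\beta(y)=y_2+y_1$. For a north-facing peak, let $\alpha$ and $\beta$ denote the maxima over its cells. Outside $B(\rho)$, such a peak is alternately lengthened to two edges by an arriving kink and reduced to one edge by a turn. Each change raises $\alpha$ by one if it is at the left end, and raises $\beta$ by one if it is at the right end. The other value stays fixed. In particular $\alpha,\beta\ge-\rho$.

A \emph{side} is the stretch of boundary from one peak or pit to the next, including both. It is a staircase with $O(1)$ kinks, so it stays within bounded distance of a diagonal line. Thus $\beta\ge-\rho$ on sides facing north-east, and $\alpha\ge-\rho$ on sides facing north-west. The rotated statements also hold. Consequently no south-facing edge lies in the cone $Q=\{\alpha,\beta>\rho\}$, and each column has at most one north-facing edge in $Q$.

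Call a north-facing peak \emph{deep} if $\alpha,\beta>2\rho$, and similarly in the other three directions. A deep peak stays deep. The two sides of a deep north-facing peak run down to the boundary of $Q$, and one of them contains the north-facing edge of the column $y_1=0$ in $Q$. So there is at most one such peak. Moreover, no cell of $H$ in the nearby columns is higher than it. A wall would supply such a cell, namely $(2,2)$ or its parent. Hence turns on deep peaks are not walled.

Let $h_{NE}=\max_H\beta$ and $h_{NW}=\max_H\alpha$, and define $h_{SE}$ and $h_{SW}$ by rotation. (If $H$ is empty, nothing is born.) Put $L=\lambda^9$.

\begin{lemma}\label{lem:cliff}
Very likely, at every moment when $h_{NE}>L$ there is a deep north-facing peak with $\beta\ge h_{NE}-L$. The same holds after any rotation or reflection of the grid fixing the origin.
\end{lemma}

\begin{proof}
Fix $\lambda$ consecutive positions along a diagonal. The probability that first tosses occur at all of them, and all choose a prescribed direction, is at most $2^{-\lambda}$. Very likely this happens nowhere in $B(\lambda^{20}+1)$.

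Suppose $h_{NE}>L$, and let $M$ be a large constant times $\lambda\rho$. By Lemma \ref{lem:features}, there is a band $\{h\le\beta\le h+M\}$ between the levels $h_{NE}-L/2$ and $h_{NE}$ that meets no feature and no side facing north-east or south-west. The set $H$ crosses this band, since every cell of $H$ is connected within $H$ to $B(\lambda)$. Inside the band, $H$ is a union of diagonals of constant $\alpha$. The diagonal with the largest $\alpha$ is bounded by a side $\sigma$ facing north-west. This side ends above the band in a north-facing peak $\pi$. We claim that $\pi$ is deep.

If it is not, then $\alpha(\pi)$ changed at most $3\rho$ times while $\pi$ last crossed the band. So, well inside the band, $\pi$ made $\lambda+3$ consecutive ordinary turns at its right end with $\alpha$ constant. By the first paragraph and Lemma \ref{lem:wall}(a), one of the first $\lambda$ of these turns was walled. Translate so that its newborn cell is $(1,1)$. The next two are then $(2,2)$ and $(3,3)$. The reflected wall contains $(-1,2)$, so $H$ contains a vertex $y\in N[(-1,2)]$. This vertex lies in a row $i\in\{1,2,3\}$, to the left of $(i,i)$.

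When $(i,i)$ is born, its west edge belongs to $\sigma$. Every later addition to $H$ across that edge is a climb, because west-facing turns have $\beta\le\rho$ in the original coordinates. Each such climb moves the edge one step to the left and keeps it in $\sigma$. The edge cannot reach $y$, since there are no bridges. So $y$ is still to the left of $\sigma$, contrary to the choice of $\sigma$.
\end{proof}

\begin{proposition}\label{prop:epoch}
If an epoch starts with all cooperators in $B(\lambda)$, then very likely they remain in $B(\lambda^{20})$ throughout it.
\end{proposition}

\begin{proof}
Let $S_N$ be the number of first tosses so far on the deep north-facing peak that chose the right end, minus the number that chose the left end. Whether a toss is counted is determined by its position and orientation. Define $S_E,S_S,S_W$ by rotation. We claim that at all times
\begin{equation}\label{eq:walk}
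h_{NE}-h_{NW}=2S_N+O(L).
\end{equation}
By Lemma \ref{lem:cliff}, both maxima are $O(L)$ until the deep peak appears. Afterwards they are within $L$ of its values of $\beta$ and $\alpha$. Every ordinary turn on this peak follows its first toss. After a turn by a confined kink, only that kink can lengthen the peak, and only at the end from which it left. Such a turn and the next lengthening together change $\beta-\alpha$ by twice the sign of the toss. Exceptional turns and turns by free kinks number $O(\rho)$. This proves \eqref{eq:walk}.

Add the four rotations of \eqref{eq:walk}. The left sides cancel, so $S_N+S_E+S_S+S_W=O(L)$ at all times. This sum is a simple random walk, so very likely it makes at most $\lambda L^2$ steps. The deep peaks then make $O(\lambda^{19})$ turns, and all four maxima are $O(\lambda^{19})$. Doomed cooperators are adjacent to $H$, and the result follows.
\end{proof}

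\begin{theorem}\label{thm:finite}
For every $j$ there is $\gamma>0$ with the following property. If the process on $\mathbb Z^2$ starts from a set $X$ of at most $j$ cooperators, then the probability that a cooperator ever appears at distance more than $s$ from $X$ is $O(e^{-s^{\gamma}})$. In particular, the process terminates almost surely.
\end{theorem}

\begin{proof}
There are $O(1)$ epochs and $O(1)$ other rounds. Iterating Proposition \ref{prop:epoch} gives a constant $D$ such that at most $j$ cooperators starting in $B(\lambda)$ very likely stay in $B(\lambda^D)$ for ever.

The set $X$ has fewer than $j^2$ pairwise distances. So for large $s$ there is $\lambda\ge s^{\Omega(1)}$, with $\lambda^{2D}\le s$, such that none of them lies in $(\lambda,\lambda^{2D}]$. Then $X$ splits into parts of diameter at most $\lambda$, at mutual distances greater than $\lambda^{2D}$. Run each part alone with the same labels. Very likely each stays within distance $\lambda^D$ of where it started, in which case the parts never interact. Termination follows from Theorem \ref{thm:flips}.
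\end{proof}

\section{Growth in the Toroidal Grid}\label{sec:torus}

We first recall the smallest clusters \cite[Section 3]{DJ}. If all components of cooperators have at most two vertices, they die in round $0$. Three cooperators in a line become a cross in round $0$. Three in a corner give two weak cooperators and two weak defectors. They become a cross if a defector is updated first, and otherwise they die out. There are two lines and four corners up to translation, so the constant in our theorem will be $5(2+4\cdot\frac12)=20$.

The next lemma says that growth into an empty region could have been made to pay for a suitably placed cross. A \emph{hit near $y$} occurs if there is an irregular flip in $B(y,20)$, or if the final configuration has a kink there.

\begin{lemma}\label{lem:obstacle}
Start from a configuration with no isolated defector and with no cooperator in $B(y,30)$. Let $\Pr_o$ refer to the process with a cross added, centred at $o$. Then, for an absolute constant $C$,
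\[
\Pr(y\text{ is ever born})\le C\sum_{o\in B(y,10)}\Pr\nolimits_o(\text{there is a hit near }y).
\]
\end{lemma}

\begin{proof}
Call the four extreme points of a ball its \emph{apexes}, and write $B^*$ for the ball without them. In the process with a cross at $o$, each of the following guarantees a hit:
\begin{enumerate}
\item[(i)] a birth in $B^*(o,3)$;
\item[(ii)] an apex of $B(o,3)$ lying in a square.
\end{enumerate}
To see this, take $o=(0,0)$. Up to symmetry, the first birth in (i) is at $(2,0)$ or $(2,1)$. The former is a bridge. The latter has type 3, since $k((1,1))=2$. If it is regular, it is a climb with neighbours $(3,1)$ and $(2,2)$. Then $(1,1)$ is a tip with three frozen neighbours, and the kink $\{(2,1),(2,2),(1,1),(1,2)\}$ remains unless a square is destroyed. In (ii) we have, up to symmetry, the kink $\{(3,0),(3,1),(2,0),(2,1)\}$. It remains unless (i) occurs or a square is destroyed.

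Until a hit is guaranteed, every cooperating apex is a leaf whose neighbour has $k\ge3$, so the cross does not affect whether it is weak. The cross does not affect defecting apexes either. Hence the two processes make the same flips until a hit is guaranteed or the original process has a birth in $B^*(o,3)$.

If $y$ is ever born, there is a first time $t$ at which a round of the original process starts with a weak vertex $v\in B^*(y,10)$. It suffices to choose $o$, from the history before $t$, so that a hit has conditional probability bounded below. For $o\in B(y,7)$ we may assume that the two processes agree up to time $t$.

If an irregular flip has occurred in $B(y,20)$, or if the birth of $v$ would be irregular, take $o=y$. In the second case $v$ precedes all nearby vertices with probability bounded below. If an apex of $B(y,10)$ lies in a square, take $B(o,3)\subset B(y,10)$ with that apex. In all other cases the parent of $v$ is in a square and lies outside $B(y,10)$. Take coordinates in which it is $a$, with $v=(0,1)$, and in which $B(y,10)$ has its south-east boundary on the line $\alpha=1$. The southern apex is then $(-i,1-i)$ for some $1\le i\le9$.

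\emph{Case 1: $z$ cooperates.} Then $z$ is the southern apex and $k(a)=3$. With $o=(-1,3)$ the vertex $v$ is still weak, and its birth gives (i).

In the remaining cases $v$ is ready to sprout in standard position.

\emph{Case 2: $i\ge3$.} Take $o=(-3,1)$, so that $v$ is an apex of $B(o,3)$. With probability bounded below, $v$ is born in round $t$. Unless a hit is already guaranteed, at time $t+1$ we have $k(a)=3$, and all defectors in $N[z]$ have $k\le2$. So with probability bounded below $z$ is born, which gives (i).

\emph{Case 3: $i\le2$.} The only vertices of $B^*((0,3),3)$ outside $B^*(y,10)$ are $x$ and $(2,2)$. If $a$ or $(3,3)$ lay in a square before either of these was born, take $o=(0,3)$ and use (ii).

Otherwise let $\ell$ be the first of them to have been born. The vertices $x$ and $w$ defect at time $t$, so they have never been in squares. Thus $\ell$ was a sprout. Either $\ell=x$, with parent $b$ and stem $c$, or $\ell=(2,2)$, with parent $(3,2)$ and stem $(3,1)$. In both cases $w$ is adjacent to $\ell$ and to its stem.

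Take $o=(-1,3)$, and suppose that no hit occurs. The second alternative in \eqref{eq:retract} for $\ell$ would require $(0,2)$ or $(1,3)$ to cooperate, which (i) excludes. So the leaf $\ell$ can be weak only when $w$ is a tip, and its retraction leaves $w$ with two permanent cooperating neighbours. Therefore, from time $t$ on, $k(w)\ge2$ as long as $w$ defects.

The kink $\{a,b,v,x\}$ must disappear and $v$ is never born, so $x$ is born. This cannot be a sprout, so it is a climb with neighbours $b$ and $w$. When $w$ was born, $c$ cooperated, as otherwise a permanent checkerboard would have formed. So the neighbours of $w$ were $c$ and $(3,1)$, and $\ell$ had been retracted. The retraction took place in an earlier round, because $w$ was a tip at the start of the round of the retraction.

At the start of the round in which $w$ is born, we therefore have $k(b)=3$, $k(w)=2$ and $k(x)=1$. Then $x$ is weak and its birth would be irregular. We have shown that, unless a hit occurs, some round from $t$ on starts with this last property. The first such round produces a hit with probability bounded below.
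\end{proof}

Now let the vertices cooperate initially with probability $p$, independently, where $p$ is small and $n\ge1/p$. Fix $J\ge7$. The notation $\tO$ hides a power of $\log(1/p)$ and a constant, both depending only on $J$.

By Theorems \ref{thm:flips} and \ref{thm:finite}, we can choose $t_0$ to be a large power of $\log(1/p)$, rounded up, so that any set of at most $J$ cooperators in $\mathbb Z^2$ is stable at time $t_0$ with probability at least $1-p^{2J+2}$. Put $R=2t_0+100$. Join initial cooperators at distance at most $R$, and call the components \emph{groups}. Different groups do not interact before time $t_0$.

A group is \emph{good} if it has at most $J$ members and its evolution is stable at time $t_0$. Otherwise it is \emph{bad}. The expected number of members of bad groups is $\tO(n^2p^{J+1})$. Let $A$ be the set of vertices that flip after time $t_0$.

\begin{lemma}\label{lem:late}
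$\E|A|=\tO(n^2p^{J-2})$.
\end{lemma}

\begin{proof}
The \emph{territory} of a group is the set of vertices within distance $t_0+5$ of it. The group is \emph{touched} if $A$ meets its territory. Deleting a good group does not change the flips after time $t_0$, up to and including the first one in its territory. So for every possible group $X$,
\[
\Pr(X\text{ is a touched good group})\le\Big(\frac p{1-p}\Big)^{|X|}\Pr(A\text{ meets the territory of }X).
\]
Let $m$ count the cooperators at time $t_0$ that come from bad groups or from touched good groups with at least four members. Each vertex lies in the territories of $\tO(1)$ possible good groups. Summing over $X$ gives
\begin{equation}\label{eq:m}
\E(m)=\tO\big(p^4\,\E|A|+n^2p^{J+1}\big).
\end{equation}

Groups with at most three members leave a cross or nothing. Delete the untouched good groups and apply Lemma \ref{lem:budget} at time $t_0$. This shows that there are $O(m)$ later irregular flips, and $O(m)$ final kinks apart from those of untouched good groups.

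Let $Y$ count the groups that consist of three cooperators in a horizontal line and have one of these flips or kinks within distance $30$ of their middle vertex. Then $Y=O(m)$. Call a vertex $y$ \emph{clear} if $B(y,R+20)$ contains no initial cooperator. In that case, adding such a line centred at $o\in B(y,10)$ multiplies the probability of the initial configuration by $(p/(1-p))^3$. Its only effect at time $t_0$ is to add a cross. We apply Lemma \ref{lem:obstacle} at time $t_0$ and sum over $y$, obtaining
\begin{equation}\label{eq:clear}
p^3\,\E\,\#\{y\in A:y\text{ is clear}\}=O(\E(Y))=O(\E(m)).
\end{equation}

Each vertex of $A$ is either weak at time $t_0$, and so in the territory of a bad group, or within distance $2$ of a vertex of $A$ that flips earlier. Follow this chain backwards from $y\in A$. Within distance $O(JR)$ of $y$, it ends, or meets a clear vertex, or passes $J+1$ vertices that are not clear and are pairwise more than $2(R+20)$ apart. The last case requires $J+1$ initial cooperators within distance $O(JR)$ of $y$, which has probability $\tO(p^{J+1})$. By \eqref{eq:clear} and \eqref{eq:m},
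\[
\E|A|=\tO\big(p^{-3}\E(m)+n^2p^{J+1}\big)=\tO\big(p\,\E|A|+n^2p^{J-2}\big).
\]
For small $p$ the first term on the right can be absorbed on the left.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1<T<4/3$, and run the process on the $n\times n$ toroidal grid from independent cooperators of density $p$.
\begin{enumerate}
\item If $n^{-2/3}\ll p\ll1$, then a.a.s.\ $r_f=(20+o(1))p^3$.
\item There are real constants $a_3=20,a_4,a_5,\dots$ such that, for every $K\ge3$ and all $n\ge1/p$,
\[
\E(r_f)=\sum_{i=3}^Ka_ip^i+O(p^{K+1})\qquad\text{and}\qquad\E\,|r_f-\E(r_f)|=O(p^{K+1}+n^{-1}).
\]
The implied constants depend only on $K$.
\item If $n^{-2}\ll1-p\ll1$, then a.a.s.\ $1-r_f=(2+o(1))(1-p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $J=7$. The number of groups of size three that become crosses has mean $(4+o(1))n^2p^3\to\infty$. Its variance is at most its mean plus $\tO(n^2p^6)$, so by Chebyshev's inequality it is a.a.s.\ $(4+o(1))n^2p^3$. Larger groups contribute $\tO(n^2p^4)$ cooperators in expectation at time $t_0$. Later flips change the number of cooperators by at most $|A|$. Lemma \ref{lem:late} and Markov's inequality complete the proof.

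(2) We may assume that $p$ is small. Take $J=K+4$. For finite $X\subset\mathbb Z^2$, let $f(X)$ be the expected final number of cooperators starting from $X$, and put
\[
g(X)=\sum_{U\subseteq X}(-1)^{|X\setminus U|}f(U),\qquad\text{so that}\qquad f(X)=\sum_{U\subseteq X}g(U).
\]
By Theorem \ref{thm:finite}, the final number of cooperators has a uniformly bounded second moment for $|X|\le J$. If such an $X$ has diameter $d>0$, it splits into nonempty parts $X_1,X_2$ at distance at least $d/J$. Theorem \ref{thm:finite} and the Cauchy--Schwarz inequality give, for some $\gamma'>0$ and all $U\subseteq X$,
\[
f(U)=f(U\cap X_1)+f(U\cap X_2)+O(e^{-d^{\gamma'}}).
\]
The first two terms cancel in the alternating sum, so $g(X)=O(e^{-d^{\gamma'}})$. We may therefore define $a_i$ as the absolutely convergent sum of $g(X)$ over the translation classes of sets of size $i$. The behaviour of the smallest clusters gives $a_1=a_2=0$ and $a_3=20$.

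Let $N_0$ count the cooperators at time $t_0$ that come from groups with at most $J$ members. By Lemma \ref{lem:late},
\[
\E\,|n^2r_f-N_0|=\tO(n^2p^{J-2})=O(n^2p^{K+1}).
\]
Given the initial configuration, each such group $X$ contributes $f(X)+O(p^J)$ to the mean of $N_0$. Expand $f(X)$ in terms of $g$. With $t_0$ a large enough power of $\log(1/p)$, sets of diameter greater than $R$ contribute $O(p^J)$, both to this expansion and to each $a_i$ with $i\le J$.

Every set of at most $J$ initial cooperators of diameter at most $R$ lies in a single group. The expected number of such sets in groups with more than $J$ members is $\tO(n^2p^{J+1})$. Hence $\E(N_0)=n^2\sum_{i\le J}a_ip^i+O(n^2p^J)$, which gives the first estimate.

Finally, share the contribution of each group equally among its members. This writes $N_0$ as a sum of $n^2$ variables of size $\tO(1)$, each nonzero with probability $\tO(p^3)$, with range of dependence $\tO(1)$. So $N_0$ has variance $O(n^2)$, and the second estimate follows.

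(3) Let $q=1-p$. Every vertex at distance at least $3$ from all initial defectors is a centre at time $1$, and so never defects. An initial defector with no other within distance $10$ converts exactly one neighbour, and the resulting pair is stable. By Chebyshev's inequality there are a.a.s.\ $(1+o(1))n^2q$ such defectors. The others account for $O(n^2q^2)$ final defectors in expectation, and Markov's inequality applies.
\end{proof}

\section{Conclusion}

For $1<T<4/3$, the cubic law found by Duffy and Janssen holds whenever $n^{-2/3}\ll p\ll1$. Two mechanisms account for this. A bounded set of cooperators stops because of its own random choices. Larger sets have a limited supply of kinks, and they lose kinks to crosses, whose density has order $p^3$, more often than they gain them from the rarer groups of four or more cooperators.

Our results on the density concern $p$ near $0$ or $1$. For fixed $p$, Theorem \ref{thm:main} confines all limit points of $\E(r_f)$ as $n\to\infty$ to an interval of length $O(p^K)$ for every $K$, but it does not show that the limit exists. We have also not shown that the series $\sum a_ip^i$ converges, and we have not evaluated $a_4$. These questions remain open, as does the correct order of the tail in Theorem \ref{thm:finite}.

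\end{document}
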